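\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Degradation Theorem for
Constant-Dimension Multiplicative Linear Operator Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding turns a packet network into a channel
whose symbols are subspaces. Pang and Honold studied constant-dimension
multiplicative linear operator broadcast channels (CMLOBCs), whose
inputs are the $l$-dimensional subspaces of $\mathbb{F}_q^m$. For $l<m$
they showed that the second receiver is a degraded version of the first
exactly when the dimension it receives is stochastically smaller.
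In this paper we give a short, self-contained proof of the full theorem
that uses no auxiliary lemmas, matrices or induction. Sufficiency
follows from cutting the unit interval in two ways. Necessity follows
from the fact that processing an output cannot shorten the list of
inputs compatible with it.
\end{abstract}

\section{Introduction}

In random linear network coding \cite{acly,ho} the nodes of a network
forward random linear combinations of their packets. K\"otter and
Kschischang \cite{kk} modeled such a network by a channel that carries
the span of the packets, a \emph{linear operator channel} (LOC).
Capacity results for related matrix and subspace channels were obtained
by Silva et al.\ \cite{skk}, Uch\^oa-Filho and N\'obrega \cite{un}, and
Yang et al.\ \cite{yang}. Broadcasting over LOCs was introduced by Pang
and Honold \cite{ph}, whose terminology we adopt.

Throughout, $q$ is a prime power and $0\le l\le m$ are integers.
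We write $\mathcal{P}(\mathbb{F}_q^m,i)$ for the set of subspaces of
dimension $i$ in $\mathbb{F}_q^m$. Its size is the Gaussian binomial
coefficient $\binom{m}{i}_q$. Subspaces are denoted by $X,Y,V,W$ and
random subspaces by sans-serif letters.

\begin{defn}
Let $\boldsymbol{\epsilon}=(\epsilon_0,\dots,\epsilon_l)$ be a
probability vector. The associated \emph{constant-dimension
multiplicative LOC} (CMLOC) is the memoryless channel from
$\mathfrak{X}=\mathcal{P}(\mathbb{F}_q^m,l)$ to
$\mathfrak{Y}=\bigcup_{i=0}^{l}\mathcal{P}(\mathbb{F}_q^m,i)$ with
\begin{equation}\label{eq:cmloc}
p(Y|X)=\epsilon_i\Big/\binom{l}{i}_q
\quad\text{for } Y\subseteq X,\ \dim Y=i,
\end{equation}
and $p(Y|X)=0$ for $Y\nsubseteq X$.
\end{defn}

In words, the channel draws a dimension according to
$\boldsymbol{\epsilon}$ and delivers a uniformly random subspace of the
input having that dimension.

The main theorem of \cite{ph} says that, for $l<m$, degradation of
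CMLOCs coincides with the usual stochastic order of their probability
vectors. The original proof, which is the only earlier one known to us,
rests on two lemmas and on computations with block matrices built from
subspace incidence matrices. Our purpose is to replace it by a direct
argument.

The tools are classical. Stochastically ordered variables can be
realized as ordered functions of one uniform variable (the quantile
coupling \cite[Sec.~1.A]{ss}), and such a uniform variable can be
generated from a discrete observation by randomization \cite{ru}.
Tse and Yates \cite[Lemma~2]{ty} noted that stochastic order implies
degradation for layered erasure channels, and Lin et al.\
\cite[Th.~1]{lin} used the quantile coupling for the same purpose on
fading Gaussian channels. The list of inputs compatible with an output
comes from zero-error information theory; see, e.g., \cite{elias}.

Section~II recalls the broadcast model. Section~III states the theorem
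and compares the two proofs. Section~IV illustrates the argument in the
projective plane $\operatorname{PG}(2,2)$, and Section~V contains closing
remarks. The complete proof is in the appendix (Section~VI).

\section{Constant-Dimension Multiplicative LOBCs (CMLOBCs)}

A \emph{CMLOBC} with two receivers is a broadcast channel whose
subchannels $\mathsf{X}\to\mathsf{Y}_1$ and
$\mathsf{X}\to\mathsf{Y}_2$ are CMLOCs with the same $q$, $m$ and $l$.
For $k=1,2$ let $p_k$ and $\boldsymbol{\epsilon}^{(k)}$ be the transfer
probabilities and the probability vector of the $k$-th subchannel.
Zero entries in $\boldsymbol{\epsilon}^{(k)}$ are allowed. Put
\[
F_k(i)=\epsilon_0^{(k)}+\dots+\epsilon_i^{(k)},\qquad F_k(-1)=0.
\]
Whatever the input, $F_k(i)$ is the probability that
$\dim\mathsf{Y}_k\le i$.

\section{Degradation Theorem for CMLOBCs}

Degradation has its usual meaning \cite{cover}.

\begin{defn}
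The output $\mathsf{Y}_2$ is a \emph{(stochastically) degraded version}
of $\mathsf{Y}_1$ if there is a channel $p'$ from $\mathfrak{Y}$ to
$\mathfrak{Y}$ such that
\begin{equation}\label{eq:deg}
p_2(W|X)=\sum_{V\in\mathfrak{Y}}p_1(V|X)\,p'(W|V)
\end{equation}
for all $X\in\mathfrak{X}$ and $W\in\mathfrak{Y}$.
\end{defn}

\begin{thm}[{Pang and Honold \cite[Th.~1]{ph}}]\label{thm:main}
In a CMLOBC with $l<m$, the output $\mathsf{Y}_2$ is a degraded version
of $\mathsf{Y}_1$ if and only if
\begin{equation}\label{eq:order}
F_1(i)\le F_2(i)\quad\text{for } 0\le i\le l.
\end{equation}
\end{thm}
\begin{proof}
See Appendices \ref{sub:suff} and \ref{sub:nec}.
\end{proof}

The hypothesis $l<m$ enters only once, to ensure that a subspace of
larger dimension lies in strictly fewer inputs. As observed in
\cite{ph}, it cannot be dropped: for $l=m$ the channel
$p'(W|V)=p_2(W|\mathbb{F}_q^m)$ always satisfies \eqref{eq:deg}.

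\begin{rem}
We keep two ideas from \cite{ph}: the degrading channel passes to a
random subspace, and the zeros of $p_2$ prevent any degrading channel
from raising the dimension of a received subspace. The simplification
lies in how they are carried out.

For sufficiency, \cite{ph} builds a triangular stochastic matrix by
induction on elementary transfers of mass (Lemma~1 there), proves a
product formula for incidence matrices (Lemma~2 there), and combines the
two in a block matrix product. Here the degrading channel is written
down in one step, and symmetry identifies its output distribution.

For necessity, \cite{ph} constructs a separating subspace, reduces the
degrading matrix to block triangular form, multiplies by a second block
matrix, applies the product formula again, and estimates row sums. Here
these steps are replaced by a comparison of two list sizes.
\end{rem}

\section{CMLOBCs over the Projective Plane $\operatorname{PG}(2,2)$}

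The two examples below illustrate the two halves of the proof and are
not needed for it. Take $q=2$, $m=3$ and $l=2$, so that the inputs are
the seven lines of $\operatorname{PG}(2,2)$. A receiver that obtains the
zero space, a point or a line is left with a list of $7$, $3$ or $1$
possible inputs, respectively.

\begin{example}
Consider $\boldsymbol{\epsilon}^{(1)}=(0.05,0.24,0.71)$ and
$\boldsymbol{\epsilon}^{(2)}=(0.30,0.15,0.55)$, as in \cite[Ex.~1]{ph}.
The first vector cuts $(0,1]$ at $0.05$ and $0.29$, and the second at
$0.30$ and $0.45$. The overlaps give the degrading channel. The zero
space and all points are mapped to the zero space. A line is mapped to
the zero space, to a uniformly chosen point on it, or to itself, with
probabilities $\frac{1}{71}$, $\frac{15}{71}$ and $\frac{55}{71}$.
\end{example}

\begin{example}
Consider $\boldsymbol{\epsilon}^{(1)}=(0.1,0,0.9)$ and
$\boldsymbol{\epsilon}^{(2)}=(0,1,0)$. The list of the second receiver
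always has size $3$, while that of the first sometimes has size $7$ and
sometimes size $1$. Simulating either receiver from the other would
require shortening a list, so neither is a degraded version of the
other.
\end{example}

\section{Conclusion}

We have reproved the degradation criterion for CMLOBCs with $l<m$.
Only two textbook facts about vector spaces are needed: the general
linear group is transitive on the subspaces of each dimension, and these
subspaces are counted by Gaussian binomial coefficients.

Two related questions are not treated here.
\begin{itemize}
\item Which pairs $\boldsymbol{\epsilon}^{(1)},\boldsymbol{\epsilon}^{(2)}$
make the first subchannel less noisy, or more capable, than the second?
\item For which degraded CMLOBCs is time sharing optimal? Partial results
and a conjecture for $\operatorname{PG}(2,2)$ appear in
\cite[Sec.~IV]{ph}.
\end{itemize}

\section{Appendix}

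\subsection{Proof of Theorem~\ref{thm:main}: Sufficiency}\label{sub:suff}

\begin{proof}
Assume \eqref{eq:order}. Cut $(0,1]$ into the intervals
$I_i=(F_1(i-1),F_1(i)]$ of lengths $\epsilon_i^{(1)}$, and again into
the intervals $J_j=(F_2(j-1),F_2(j)]$ of lengths $\epsilon_j^{(2)}$.
Define $p'$ by the following rule.
\begin{quote}
Given $V$ of dimension $i$, draw $t$ uniformly from $I_i$, find the $j$
with $t\in J_j$, and output a uniformly random $j$-dimensional subspace
of $V$.
\end{quote}
Such a subspace exists, because $t\le F_1(i)\le F_2(i)$ gives $j\le i$.
(If $I_i$ is empty, $p_1$ never produces $V$, and we let $p'$ output $V$.)

Fix an input $X$ and send it through $p_1$ and then $p'$. Each $I_i$ is
selected with probability equal to its length, so $t$ is uniform on
$(0,1]$. The final output is therefore a subspace of $X$ that has
dimension $j$ with probability $\epsilon_j^{(2)}$. The transfer
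probabilities of both steps depend only on dimensions and inclusion, so
the distribution of the output is invariant under
$\operatorname{GL}(X)$. This group is transitive on the $j$-dimensional
subspaces of $X$, so each of them has probability
$\epsilon_j^{(2)}/\binom{l}{j}_q$. This is \eqref{eq:deg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Necessity}\label{sub:nec}

\begin{proof}
For $V\in\mathfrak{Y}$ let $L(V)$ be the list of inputs containing $V$.
These correspond to the subspaces of codimension $m-l$ in
$\mathbb{F}_q^m/V$, so
\[
|L(V)|=\binom{m-\dim V}{m-l}_q
=\prod_{r=1}^{m-l}\frac{q^{\,l-\dim V+r}-1}{q^r-1}.
\]
Since $l<m$, this is a strictly decreasing function of $\dim V$.

Assume \eqref{eq:deg}. Send a fixed input through $p_1$ and then $p'$,
and call the successive outputs $\mathsf{V}$ and $\mathsf{W}$. If
$(\mathsf{V},\mathsf{W})$ takes the value $(V,W)$ with positive
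probability, then $\epsilon_{\dim V}^{(1)}>0$ and $p'(W|V)>0$. Hence
every $X\in L(V)$ satisfies
\[
p_2(W|X)\ge p_1(V|X)\,p'(W|V)>0
\]
and so contains $W$. Thus $L(V)\subseteq L(W)$, and comparing sizes gives
$\dim W\le\dim V$. It follows that, for $0\le i\le l$,
\[
F_1(i)=\Pr(\dim\mathsf{V}\le i)\le\Pr(\dim\mathsf{W}\le i)=F_2(i),
\]
where the last equality holds by \eqref{eq:deg}.
\end{proof}

\begin{thebibliography}{13}

\bibitem{acly}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information
flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216,
2000.

\bibitem{ho}
T.~Ho, M.~M\'edard, R.~K\"otter, D.~Karger, M.~Effros, J.~Shi, and
B.~Leong, ``A random linear network coding approach to multicast,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

\bibitem{kk}
R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in
random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8,
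pp.~3579--3591, 2008.

\bibitem{skk}
D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``Communication over
finite-field matrix channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
no.~3, pp.~1296--1305, 2010.

\bibitem{un}
B.~Uch\^oa-Filho and R.~N\'obrega, ``The capacity of random linear coding
networks as subspace channels,'' arXiv:1001.1021, 2010.

\bibitem{yang}
S.~Yang, S.-W. Ho, J.~Meng, E.-H. Yang, and R.~W. Yeung, ``On linear
operator channels over finite fields,'' arXiv:1002.2293, 2010.

\bibitem{ph}
Y.~Pang and T.~Honold, ``Towards the capacity region of multiplicative
linear operator broadcast channels,'' arXiv:1012.5774, 2010.

\bibitem{ss}
M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. New York:
Springer, 2007.

\bibitem{ru}
L.~R\"uschendorf, ``On the distributional transform, Sklar's theorem, and
the empirical copula process,'' \emph{J. Statist. Plann. Inference},
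vol.~139, no.~11, pp.~3921--3927, 2009.

\bibitem{ty}
D.~Tse and R.~Yates, ``Fading broadcast channels with state information
at the receivers,'' arXiv:0904.3165, 2009.

\bibitem{lin}
P.-H. Lin, E.~A. Jorswieck, R.~F. Schaefer, M.~Mittelbach, and C.~R.
Janda, ``On stochastic orders and fast fading multiuser channels with
statistical CSIT,'' arXiv:1712.03692, 2017.

\bibitem{elias}
P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans.
Inf. Theory}, vol.~34, no.~5, pp.~1070--1074, 1988.

\bibitem{cover}
T.~M. Cover, ``Comments on broadcast channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~44, no.~6, pp.~2524--2530, 1998.

\end{thebibliography}

\end{document}
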